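# Projective rigidity of tree-like function spaces under smooth changes of coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal W^L$ be the tree-like space of ReLU networks with $L$ hidden layers and finite path norm. For every $d\ge2$ and $L\ge1$, we construct one function $f\in\mathcal W^L(\mathbb R^d)$ such that $f\circ\Psi\notin\mathcal W^L$ for every $C^3$-diffeomorphism $\Psi$ which is not projective. Uniform approximation of $f\circ\Psi$ to small accuracy $\varepsilon$ with $L$ hidden layers requires path norm at least $c\,\varepsilon^{-\alpha}$, where $\alpha=33^{-L}$, whatever the width. Conversely, projective maps preserve $\mathcal W^L$ if $L\geq2$. As a consequence, for the heat equation with a smooth non-affine drift with bounded derivatives, estimates which are uniform in the viscosity require exactly one more hidden layer than the data.

## 1. Introduction

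A regularity theory for neural network solutions of PDEs has to say how deep a network for the solution must be when the data are networks of a given depth. E and Wojtowytsch [EW20a] showed that the heat equation and the screened Poisson equation on the whole space preserve Barron space, the space associated with one hidden layer. Their proofs rely on translation invariance.

To go beyond translation-invariant problems, one usually changes coordinates, for instance to follow a flow or to flatten a boundary. It is observed in [EW20a, Section 3.3] that Barron space does not survive this operation. The crease of a ReLU neuron is flat, and a nonlinear diffeomorphism of $\mathbb R^d$ bends some crease. The remedy suggested there is to consider deeper networks. With two hidden layers, creases can be curved and this counterexample disappears. Moreover, a smooth change of coordinates always maps $\mathcal W^L$ into $\mathcal W^{L+1}$. One may therefore hope that from some depth on, the additional layer is unnecessary.

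We show that there is no such depth in any dimension $d\ge2$, and we determine the exceptional maps.

1. Among $C^3$-diffeomorphisms, those which preserve $\mathcal W^L$ are exactly the affine maps if $L=1$, and exactly the projective maps if $L\ge2$.
2. A single function $f\in\mathcal W^L$ is a counterexample for all non-projective $C^3$-diffeomorphisms at once. In fact, a generic function in $\mathcal W^L$ is.
3. For a suitable $f$, the failure is quantitative: approximating $f\circ\Psi$ at depth $L$ costs a power of $1/\varepsilon$ in path norm. The exponent depends only on $L$, while the constants also depend on $d$, the domain and $\Psi$.
4. Among smooth drifts with bounded derivatives, only the affine ones admit a $\mathcal W^L$-estimate for the advection–diffusion equation which is uniform in the viscosity. One additional layer suffices for all of them.

The rest of the introduction reviews earlier work and the function spaces. Section 2 contains the lower bound and its converse, and Section 3 the applications to PDEs. One geometric lemma is proved in the appendix.

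### 1.1. Previous work

Tree-like spaces were introduced in [EW20b]; see [NN26] for a recent extension. The gap between one and two hidden layers has been studied through singular sets [OWSS20, EW20c], variational problems [RW26] and approximation rates under norm constraints [Mai26]. These arguments use properties which are specific to one hidden layer. For larger depth, finite networks do not separate the spaces, since every finite ReLU network can be written with two hidden layers [BHRSY26].

A function which fails to lie in a network space may still be cheap to approximate. This happens for harmonic functions with Barron boundary values in simple geometries [Woj26], and it is the reason why we seek a quantitative bound. Regularity results for variable coefficients are available in spectral Barron spaces, e.g. [CHYZ26, JW26]. Upper bounds for transport equations by composition with the characteristic flow appear in [LP21].

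The work closest to ours in method is Safran's depth hierarchy for networks of bounded width [Saf26]. He places many small copies of a hard function in general position. On most copies no first-layer neuron switches, so that a layer can be removed. The removal principle is attributed there to [SRV24]. We use this recursive scheme, with two differences.

- The width is unlimited, so first-layer neurons may switch on every copy. We have to track the path norm and show that it *decreases* on a typical copy, by the same factor that copying costs.
- We cannot choose the map which puts the copies in general position. It is prescribed, it may be arbitrarily close to the identity, and the function $f$ has to be fixed before it.

The statement itself is in the spirit of the Beurling–Helson theorem [BH53], by which only affine changes of variable preserve the Fourier algebra of the line.

### 1.2. A short account of tree-like function spaces

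Let $\sigma(s)=\max\{s,0\}$ and $Q=[-1,1]^d$. We use the maximum norm on $\mathbb R^d$. The finite networks with $L$ hidden layers and path norm at most one are given by
$$
\mathcal N^0=\{w\cdot x+b:\ |w|_1+|b|\le1\},\qquad
\mathcal N^L=\Big\{\sum_{i=1}^m c_i\,\sigma(g_i):\ m\in\mathbb N,\ g_i\in\mathcal N^{L-1},\ \sum_i|c_i|\le1\Big\}.
$$
For a compact set $K$, we have $\|f\|_{\mathcal W^L(K)}\le M$ if and only if $f$ is a uniform limit on $K$ of functions in $M\mathcal N^L$. This is the space of [EW20b], described through finite networks, and $\mathcal W^1$ is Barron space. We define $\mathcal W^L(\mathbb R^d)$ in the same way, using locally uniform limits. These are Banach spaces, and the norm of an average is at most the average of the norms. We use the following facts.

- **(F1)** Functions in $\mathcal N^L$ are $1$-Lipschitz and bounded by $1$ on $Q$. Also $\mathcal N^L\subset2\mathcal N^{L+1}$, since $g=\sigma(g)-\sigma(-g)$.
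- **(F2)** If $g\in\mathcal N^L$ and the components of $\Psi$ lie in $\lambda\mathcal N^k$ with $\lambda\ge1$, then $g\circ\Psi\in\lambda\mathcal N^{L+k}$. The corresponding norm estimate passes to limits.
- **(F3)** Smooth functions satisfy $\|\phi\|_{\mathcal W^1(K)}\le C_K\|\phi\|_{C^{d+3}(K+Q)}$. This follows by a cutoff from the embedding of $H^s(\mathbb R^d)$, $s>d/2+2$, into Barron space on bounded sets [EW20c, Theorem 3.1].

We also need the class $\mathcal C^L\subset\mathcal N^L$ of *coordinate networks*, in which each first-layer neuron depends on only one coordinate. It is defined by the same recursion, starting from
$$
\mathcal C^0=\{wx_i+b:\ |w|+|b|\le1,\ 1\le i\le d\}.
$$
As in (F2), if $g\in\mathcal N^L$ and the components of $\Psi$ lie in $\lambda\mathcal C^1$ with $\lambda\geq 1$, then $g\circ\Psi\in\lambda\mathcal C^{L+1}$.

## 2. Changes of coordinates

### 2.1. One counterexample for all non-projective maps

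Throughout, $d\ge2$, $U\subset\mathbb R^d$ is non-empty, bounded, open and connected, and $K=\overline U$. A *change of coordinates* on $K$ is a $C^3$-diffeomorphism $\Psi$ from a neighbourhood of $K$ onto an open subset of $\mathbb R^d$. It is *projective* if on $K$ it has the form
$$
\Psi(x)=\frac{Ax+b}{\ell(x)},\qquad \ell\text{ affine and positive on }K.
$$

**Theorem 2.1.** *Let $d\ge2$, $L\ge1$ and $\alpha=33^{-L}$. There exists $f$ with $\|f\|_{\mathcal W^L(\mathbb R^d)}\le1$ and the following property. For every $K$ as above and every non-projective change of coordinates $\Psi$ on $K$, there are $c,\varepsilon_0>0$ such that*
$$
\|g-f\circ\Psi\|_{L^\infty(K)}\le\varepsilon\quad\Longrightarrow\quad\|g\|_{\mathcal W^L(K)}\ge c\,\varepsilon^{-\alpha}\qquad\text{for all }0<\varepsilon\le\varepsilon_0 .
$$
*In particular, $f\circ\Psi\notin\mathcal W^L(K)$ for all such $K$ and $\Psi$. The functions with this last property contain a dense $G_\delta$-subset of $\mathcal W^L(\mathbb R^d)$.*

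If $\Psi$ is $C^\infty$, then $f\circ\Psi\in\mathcal W^{L+1}(K)$ by (F2) and (F3). The loss is then exactly one layer.

For the proof, we construct seminorms $S_N$ which do not depend on $\Psi$. They stay bounded on networks viewed in curved coordinates (Lemma 2.5), but they are large on some networks viewed in straight coordinates (Lemma 2.6). Below, the constants $c,C$ and the meaning of "large $N$" may depend on $d$, $L$ and the map under consideration. They never depend on $N$ or on the network.

### 2.2. Bent grids

We need a product grid which has no large flat pieces other than the obvious ones.

**Lemma 2.2.** *For every integer $N>8d^2$ there are sets $X_1,\dots,X_d\subset[0,1]$ of $N$ points each such that:*

1. *Distinct points of $X_i$ have distance at least $1/(2N)$.*
2. *If $i\neq j$, $s_1,s_2,s_3\in X_i$ are distinct and $t_1,t_2,t_3\in X_j$ are distinct, then the matrix with rows $(1,s_k,t_k)$ has determinant larger than $N^{-9}$ in modulus.*

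*Proof.* Choose the $k$-th point of $X_i$ uniformly in $[\frac{k-1}N,\frac{k-1/2}N]$, independently for all $i$ and $k$. The first property always holds. The determinant is an affine function of $t_1$ whose slope has modulus $|s_2-s_3|\ge1/(2N)$. The variable $t_1$ has density $2N$ and is independent of the other five entries. Thus a given determinant is too small with probability at most $8N^{-7}$. There are at most $d^2N^6$ determinants. ∎

Fix such sets for each $N$ and put
$$
Z=X_1\times\dots\times X_d,\qquad \eta=N^{-10},\qquad r=N^{-20},\qquad P=[-1,2]^d .
$$
The *cells* are the $N^d$ disjoint cubes $Q_z=\eta(z+rQ)\subset\eta P$ for $z\in Z$.

Let $\Theta$ be a $C^3$-map from a neighbourhood of $0$ to $\mathbb R^d$. We call $\Theta$ *bent* if $D\Theta(0)$ is invertible and, for every $i$, there is $j\ne i$ such that
$$
\big(D\Theta(0)^{-1}\,\partial_j^2\Theta(0)\big)_i\ne0 .
$$
In particular, the image of every coordinate hyperplane is curved.

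**Lemma 2.3.** *If $\Psi$ is a non-projective change of coordinates on $K$, there are $x\in\mathbb Q^d\cap\Psi(U)$ and $A\in GL_d(\mathbb Q)$ such that $\Theta(y)=\Psi^{-1}(x+Ay)$ is bent.*

The proof is elementary and is given in the appendix. A coordinate hyperplane can meet $N^{d-1}$ cells. Bending gains a factor of $N$.

**Lemma 2.4.** *If $\Theta$ is bent and $N$ is large, every hyperplane meets at most $2N^{d-2}$ of the sets $\Theta(Q_z)$.*

*Proof.* After an affine transformation of the target, $\Theta(0)=0$ and $D\Theta(0)=I$. With $q(v)=\frac12D^2\Theta(0)[v,v]$, we have
$$
\eta^{-1}\Theta(\eta x)=x+\eta q(x)+O(\eta^2)\qquad\text{on }P .
$$
Write the hyperplane as $\{\omega\cdot x+\eta b=0\}$, where $\omega_i=|\omega|_\infty=1$ for some $i$. Let $Z'$ be the set of $z\in Z$ for which it meets $\Theta(Q_z)$. Since $r=\eta^2$,
$$
\big|\omega\cdot\big(z+\eta q(z)\big)+b\big|\le C\eta^2\qquad\text{for }z\in Z'. \tag{2.1}
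$$

*Case 1: $|\omega_j|\ge N^{-5}$ for some $j\ne i$.* Fix all coordinates except $z_i$ and $z_j$. The points of $Z'$ in this slice satisfy $|z_i+\omega_jz_j+b'|\le C\eta$ for some constant $b'$. If two of them agree in one of the two coordinates, they differ by at most $CN^{-5}$ in the other, and hence coincide. Three distinct points would therefore have distinct $z_i$ and distinct $z_j$. A column operation shows that their determinant is $O(\eta)=O(N^{-10})$, contradicting Lemma 2.2. So each of the $N^{d-2}$ slices contains at most two points of $Z'$.

*Case 2: $|\omega_j|<N^{-5}$ for all $j\ne i$.* Then $|z_i+b|\le CN^{-5}$ on $Z'$, so $z_i$ is constant on $Z'$. Choose $j\ne i$ with $q_i(e_j)\ne0$. The set $Z'$ is covered by $N^{d-2}$ lines parallel to $e_j$. On each line, the expression in (2.1) is a quadratic polynomial in $z_j$ whose leading coefficient $\eta\,\omega\cdot q(e_j)$ has modulus at least $c\eta$. If the line contained three points of $Z'$, the second divided difference would bound this coefficient by $CN^2\eta^2$. This is impossible for large $N$. ∎

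### 2.3. Networks in curved coordinates

For $\phi\in C(Q)$, $L\ge1$ and $t\ge1$, define
$$
E^L_t(\phi)=\inf\Big\{s+t\,\|\phi-a-sn\|_{L^\infty(Q)}:\ s\ge0,\ a\text{ affine},\ n\in\mathcal N^{L-1}\Big\}.
$$
This seminorm measures the cost of approximating $\phi$ with only $L-1$ hidden layers. For a continuous function $F$ on $\eta P$, we magnify the cells and average:
$$
S^L_N(F)=N\cdot\frac1{N^d}\sum_{z\in Z}E^L_N(F_z),\qquad F_z(y)=\frac{F\big(\eta(z+ry)\big)}{\eta r}.
$$
This is again a seminorm. Since $E^L_N(\phi)\le N\|\phi\|_{L^\infty(Q)}$ and $\eta r=N^{-30}$, it satisfies
$$
S_N^L(F)\le N^{32}\,\|F\|_{L^\infty(\eta P)} . \tag{2.2}
$$

**Lemma 2.5.** *Let $\Theta$ be bent and $L\ge1$. For large $N$ and all $g\in\mathcal W^L(\Theta(\eta P))$,*
$$
S^L_N(g\circ\Theta)\le C\,\|g\|_{\mathcal W^L(\Theta(\eta P))}.
$$

*Proof.* For a network $g$, write $G(x)=\eta^{-1}g(\Theta(\eta x))$ for $x\in P$. In this proof, we abbreviate $G_z(y)=G(z+ry)/r$, which is the function $(g\circ\Theta)_z$.

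*Step 1. A network cannot vanish with large slope on many cells.* Let $g\in\mathcal N^k$ for some $k\ge0$, and let $Z_0$ be the set of $z\in Z$ for which $G_z$ has a zero in $Q$. We claim that
$$
\sum_{z\in Z_0}\delta_z\le CN^{d-1},\qquad\text{where }\ \delta_z=\sum_{i=1}^d\big|G_z(e_i)-G_z(0)\big| . \tag{2.3}
$$

First, $G=u-v$ on $P$ with $u,v$ convex and $C$-Lipschitz. For $k=0$, the first and second derivatives of $G$ are bounded, so we may add and subtract a multiple of $|x|_2^2$. The property passes to the next layer because $\sigma(u-v)=\max\{u,v\}-v$. It is also preserved by linear combinations with $\sum|c_i|\le1$.

Now fix a grid line parallel to $e_i$, and regard $G,u,v$ as functions of the $i$-th coordinate on this line. Let $t_1<\dots<t_m$ be the points of $Z_0$ on it. Since $G$ is Lipschitz and vanishes within distance $r$ of each of them, $|G(t_j)|\le Cr$. Hence the mean slope of $G$ on $[t_j,t_{j+1}]$ has modulus at most $CrN\le C/N$. By convexity, it differs from the mean slope on the subinterval $[t_j,t_j+r]$ by at most
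$$
\big(u'_-(t_{j+1})-u'_+(t_j)\big)+\big(v'_-(t_{j+1})-v'_+(t_j)\big).
$$
These quantities sum to at most $C$ over $j<m$. Using $m\le N$, and the Lipschitz bound for $j=m$, we obtain
$$
\sum_{j=1}^m\frac{|G(t_j+r)-G(t_j)|}{r}\le C .
$$
Summing over the $dN^{d-1}$ grid lines proves (2.3).

We now prove the lemma by induction on $L$. By (2.2) and the seminorm property, it suffices to treat a single neuron $\sigma(g)$ with $g\in\mathcal N^{L-1}$. We must show that
$$
\frac1{N^d}\sum_{z\in Z}E^L_N\big(\sigma(G_z)\big)\le\frac CN . \tag{2.4}
$$

*Step 2. One hidden layer.* Let $g\in\mathcal N^0$, which we may assume to be non-constant. If the hyperplane $\{g=0\}$ misses $\Theta(Q_z)$, then $\sigma(G_z)$ equals $0$ or $G_z$. By Taylor's formula it is within $Cr$ of an affine function, so $E^1_N(\sigma(G_z))\le CNr\le C/N$.

On the remaining cells, $\sigma(G_z)$ is within $C$ of a constant, so $E^1_N(\sigma(G_z))\le CN$. By Lemma 2.4, these cells make up a fraction of at most $2N^{-2}$. This proves (2.4) for $L=1$.

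*Step 3. Adding a layer.* Let $L\ge2$ and $g\in\mathcal N^{L-1}$. If $z\notin Z_0$, then $\sigma(G_z)$ equals $0$ or $G_z$, and (F1) gives
$$
E^L_N(\sigma(G_z))\le2E^{L-1}_N(G_z).
$$
If $z\in Z_0$, take any decomposition $G_z=a+sn+e$ with $a(y)=w\cdot y+b$, $s\geq 0$ and $n\in\mathcal N^{L-2}$. Put $\tau=s+N\|e\|_{L^\infty(Q)}$, so that $|G_z-a|\le\tau$ on $Q$. Evaluating at $0$, at the $e_i$ and at a zero of $G_z$, we find
$$
|w|_1\le\delta_z+2d\tau,\qquad|b|\le|w|_1+\tau .
$$
By (F1), $a+sn\in C(\delta_z+\tau)\mathcal N^{L-2}$, and therefore $\sigma(a+sn)\in C(\delta_z+\tau)\mathcal N^{L-1}$. This function is within $\|e\|_{L^\infty(Q)}$ of $\sigma(G_z)$. Taking the infimum over all decompositions yields
$$
E^L_N(\sigma(G_z))\le C\big(\delta_z+E^{L-1}_N(G_z)\big).
$$
Now (2.4) follows from (2.3) and the induction hypothesis. ∎

### 2.4. Networks in straight coordinates

On the unbent grid, a coordinate network can be copied to all $N^d$ cells at a cost of order $N$ and without an additional layer. This makes the seminorms large.

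**Lemma 2.6.** *Let $L\ge1$ and $\gamma_L=32^{1-L}$. For large $N$ there is $F\in\mathcal C^L$ with $S^L_N(F)\ge cN^{\gamma_L}$.*

*Proof. Step 1. Copying.* We show that for every $h\in\mathcal C^L$ there is $F\in\mathcal C^L$ with
$$
S^L_N(F)=\tfrac1{19}\,E^L_N(h). \tag{2.5}
$$
Consider a first-layer neuron $\sigma(wy_i+b)$ of $h$. Replace it by the continuous function of $x_i$ which equals $\sigma(w(x_i-t)+rb)$ on $[t-r,t+r]$ for each $t\in X_i$, is affine between these intervals, and is constant on the two remaining half-lines.

This function takes values in $[0,r]$ and has slopes in $[-1,1]$. It has at most $3N$ breakpoints $p$, all in $[-1,2]$. It is thus a constant plus at most $3N$ terms $c_p\,\sigma(x_i-p)$ with $|c_p|\le2$, and so it belongs to $19N\mathcal C^1$.

After all these replacements, homogeneity of $\sigma$ gives a network $H\in19N\mathcal C^L$ with
$$
H(z+ry)=r\,h(y)\qquad\text{for all }z\in Z,\ y\in Q .
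$$
Set $F(x)=\eta H(x/\eta)/(19N)$. The dilation only shrinks the biases, so $F\in\mathcal C^L$. Moreover $F_z=h/(19N)$ for all $z$, which gives (2.5).

*Step 2. Induction.* Let $\kappa_L(t)=\sup_{h\in\mathcal C^L}E^L_t(h)$. This is finite and non-decreasing in $t$. By Step 1, it suffices to show that $\kappa_L(t)\ge c\,t^{\gamma_L}$ for large $t$.

The function $\sigma(y_1)$ has distance at least $1/4$ from the affine functions on $Q$, as one sees from its values at $0$ and $\pm e_1$. Hence $\kappa_1(t)\ge t/4$.

For the induction step, consider the map
$$
\Phi_i(x)=x_i+x_{i+1}^2\qquad(\text{indices modulo }d).
$$
Its local inverse satisfies $\Theta_i(x)=x_i-x_{i+1}^2+O(|x|^3)$ and is therefore bent. For $|t|\le1$ we have
$$
t^2=2\int_0^1\big[\sigma(t-s)+\sigma(-t-s)\big]\,ds ,
$$
so the components of $\Phi$ are uniform limits on $Q$ of functions in $10\,\mathcal C^1$.

Given $h\in\mathcal C^L$, take $F$ from Step 1 and let $\phi=F\circ\Phi$. Then $\phi$ is a uniform limit on $Q$ of functions in $10\,\mathcal C^{L+1}$. We can therefore write $\phi=a+sn+e$ on $Q$, with $a$ affine, $n\in\mathcal N^L$ and
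$$
s+N^{32}\|e\|_{L^\infty(Q)}\le\tau:=10\,\kappa_{L+1}(N^{32})+1 .
$$
Since $|\phi|\le10$ on $Q$, we have $|a|\le10+\tau$ on $Q$, and hence $\|a+sn\|_{\mathcal W^L(Q)}\le C\tau$. For large $N$, we have $\Theta(\eta P)\subset Q$ and $F=\phi\circ\Theta$ on $\eta P$. Lemma 2.5 and (2.2) now give
$$
\tfrac1{19}E^L_N(h)=S^L_N(F)\le S^L_N\big((a+sn)\circ\Theta\big)+S^L_N(e\circ\Theta)\le C\tau .
$$
Thus $\kappa_L(N)\le C\big(1+\kappa_{L+1}(N^{32})\big)$. Choosing $N=\lfloor t^{1/32}\rfloor$ completes the induction. ∎

### 2.5. Proof of Theorem 2.1

*Step 1. Construction of $f$.* Enumerate $\mathbb Q^d\times GL_d(\mathbb Q)$ as $(x_k,A_k)_{k\ge0}$. For $j\ge1$, let $k(j)$ be the exponent of $2$ in the factorization of $j$. Each value $k$ then occurs along an arithmetic progression with difference $2^{k+1}$.

Since $\gamma_L>32\alpha$, we can fix an integer $\lambda>8d^2$ with $\lambda^{\gamma_L-32\alpha}\ge4$. Set $N_j=\lambda^j$ and
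$$
T_j(h)=S^L_{N_j}\big(h(x_{k(j)}+A_{k(j)}\,\cdot\,)\big),\qquad m_j=\sup\big\{T_j(h):\ \|h\|_{\mathcal W^L(\mathbb R^d)}\le1\big\}.
$$
Each $T_j$ is a seminorm, and $m_j<\infty$ by (2.2). If $F$ is the network from Lemma 2.6, then $F(A_k^{-1}(\cdot-x_k))$ has norm at most $C_k$ by (F2). Consequently,
$$
m_j\ge c_kN_j^{\gamma_L}\qquad\text{for all large }j\text{ with }k(j)=k. \tag{2.6}
$$

We combine the scales as in Sokal's proof of the uniform boundedness principle [Sok11]. Choose $h_j$ of norm at most one with $T_j(h_j)\ge\frac23m_j$. Put $f_0=0$ and $f_j=f_{j-1}\pm4^{-j}h_j$. By the triangle inequality, one of the two signs gives $T_j(f_j)\ge4^{-j}T_j(h_j)$, and we choose that sign. The limit $f$ satisfies $\|f-f_j\|_{\mathcal W^L(\mathbb R^d)}\le\frac134^{-j}$ for all $j\ge0$. It therefore has norm at most one, and $T_j(f)\ge\frac134^{-j}m_j$. By (2.6) and the choice of $\lambda$,
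$$
T_j(f)\ge\tfrac13\,c_k\,N_j^{32\alpha}\qquad\text{for all large }j\text{ with }k(j)=k. \tag{2.7}
$$

*Step 2. The lower bound.* Let $\Psi$ be a non-projective change of coordinates on $K$. By Lemma 2.3, there is $k$ such that $\Theta(y)=\Psi^{-1}(x_k+A_ky)$ is bent and $\Theta(0)\in U$. For large $N$, we have $\Theta(\eta P)\subset K$ and
$$
f(x_k+A_k\,\cdot\,)=g\circ\Theta+(f\circ\Psi-g)\circ\Theta\qquad\text{on }\eta P .
$$
Suppose that $\|g-f\circ\Psi\|_{L^\infty(K)}\le\varepsilon$. Then (2.7), Lemma 2.5 and (2.2) give
$$
\tfrac13\,c_kN_j^{32\alpha}\le C\,\|g\|_{\mathcal W^L(K)}+N_j^{32}\varepsilon
$$
for all large $j$ with $k(j)=k$. For small $\varepsilon$, take the largest such $j$ with $N_j^{32}\varepsilon\le1$. Then $N_j\ge\lambda^{-2^{k+1}}\varepsilon^{-1/32}$, and so $\|g\|_{\mathcal W^L(K)}\ge c\,\varepsilon^{-\alpha}-C$. This proves the estimate after decreasing $c$ and $\varepsilon_0$.

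*Step 3. Generic functions.* By (2.6) and the Banach–Steinhaus theorem, the set
$$
\Big\{h\in\mathcal W^L(\mathbb R^d):\ \sup_{j:\,k(j)=k}T_j(h)=\infty\Big\}
$$
is a dense $G_\delta$ for each $k$. So is the intersection of these sets. If $h\circ\Psi\in\mathcal W^L(K)$ for some non-projective $\Psi$, then Lemmas 2.3 and 2.5 show that the supremum is finite for some $k$. Hence $h$ is not in the intersection. ∎

### 2.6. Projective maps

The exception in Theorem 2.1 is necessary as soon as there are two hidden layers.

**Theorem 2.7.** *Let $d\ge2$ and let $\Psi$ be a change of coordinates on $K$. Composition with $\Psi$ maps $\mathcal W^L(\Psi(K))$ into $\mathcal W^L(K)$ if and only if*

1. *$\Psi$ is affine on $K$, in the case $L=1$;*
2. *$\Psi$ is projective, in the case $L\ge2$.*

*Proof.* Affine maps preserve all the spaces by (F2), and non-projective maps preserve none by Theorem 2.1. It remains to consider $\Psi=(Ax+b)/\ell$ with $\ell$ non-constant.

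*The case $L\ge2$.* Let $h\in\mathcal N^L$. By homogeneity, $\ell\cdot(h\circ\Psi)$ arises from $h$ by replacing each affine input $w\cdot x+b'$ with $w\cdot(Ax+b)+b'\ell(x)$. It therefore belongs to $C\mathcal N^L$.

Let $m=\min_K\ell$ and $p=m/\ell$, so that $0<p\le1$ on $K$. It suffices to bound $\|p\,\sigma(g)\|_{\mathcal W^L(K)}$ uniformly over $g\in\mathcal N^{L-1}$. We use a ReLU as a gate, which is a standard way to build cutoffs (see e.g. [PV18]), and average over the threshold.

Choose $R\geq 1$ such that all these $g$ satisfy $|g|\le R$ on $K$, and let $\psi(t)=\min\{\sigma(t),1\}$. Splitting the first integral below at $s=p$ and $s=p+1$ shows that
$$
p\,\sigma(g)=\int_0^2\sigma\big(g-R\,\psi(s-p)\big)\,ds-\int_0^1\sigma(g-Rt)\,dt\qquad\text{on }K .
$$
The function $\psi(s-m/\ell)$ depends only on the affine variable $\ell\in[m,\max_K\ell]$. In this variable it has at most two kinks, and its first two derivatives away from the kinks are bounded uniformly in $s$. Its derivative thus has uniformly bounded variation, and Taylor's formula with integral remainder bounds its $\mathcal W^1(K)$-norm uniformly in $s$.

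Since $L-1\ge1$, the arguments of $\sigma$ in both integrals are bounded in $\mathcal W^{L-1}(K)$. Hence $\|h\circ\Psi\|_{\mathcal W^L(K)}\le C$, and this estimate passes to uniform limits.

*The case $L=1$.* Let $H$ be a hyperplane which meets $U$, with unit normal $n$. For a Barron function $F=\int\sigma(w\cdot x+b')\,d\mu$ and $x\in U$, dominated convergence gives
$$
J(x):=\lim_{s\downarrow0}\frac{F(x+sn)+F(x-sn)-2F(x)}s=\int 1_{\{w\cdot x+b'=0\}}\,|w\cdot n|\,d\mu .
$$
Every other hyperplane meets $H$ in a null set of $H$. By Fubini's theorem, $J$ is constant almost everywhere on $H\cap U$.

Choose $H$ such that $\ell$ is not constant on it. The image $\Psi(H\cap K)$ lies in a hyperplane $\{a=0\}$, and $\sigma(a)\circ\Psi=\sigma(\tilde a)/\ell$ for an affine function $\tilde a$ with zero set $H$. For this function, $J=|\nabla\tilde a\cdot n|/\ell$ is not constant almost everywhere on $H\cap U$. Thus it is not a Barron function. ∎

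**Remark 2.8.** A power of $1/\varepsilon$ is the correct type of growth in Theorem 2.1. Mollifying a Lipschitz extension of $f\circ\Psi$ and applying (F3) gives an $\varepsilon$-approximation of norm $O(\varepsilon^{-d-2})$. We have not optimized the exponent $33^{-L}$ and do not know the best one. The theorem concerns small $\varepsilon$ in fixed dimension and does not assert a curse of dimensionality.

## 3. Consequences for partial differential equations

### 3.1. The heat equation with drift

Let $V\in C^\infty(\mathbb R^d;\mathbb R^d)$ have bounded derivatives of every positive order. For $0\le\nu\le1$, consider
$$
\partial_tu^\nu=\nu\Delta u^\nu+V\cdot\nabla u^\nu,\qquad u^\nu(0,\cdot)=u_0 .
$$
For Lipschitz data, the solution of at most linear growth is
$$
u^\nu(t,x)=\mathbb E\,u_0\big(Y^\nu_t(x)\big),\qquad Y^\nu_t(x)=x+\int_0^tV\big(Y^\nu_s(x)\big)\,ds+\sqrt{2\nu}\,B_t ,
$$
where $B$ is a Brownian motion. For $\nu=0$, this is the solution $u_0\circ\Psi_t$ of the transport equation, where $\Psi_t=Y^0_t$ is the flow of $V$.

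For $V=0$, [EW20a, Lemma 2.2] bounds the Barron norm of $u^\nu(t,\cdot)$ by a multiple of that of $u_0$, uniformly in $\nu\le1$. The following result shows exactly how far this estimate extends within our class of drifts.

**Theorem 3.1.** *Let $d\ge2$, $L\ge1$, $t>0$, and let $V$ be as above.*

1. *For every compact set $K$ there is $C=C(d,L,t,V,K)$ such that*
$$
\sup_{0\le\nu\le1}\|u^\nu(t,\cdot)\|_{\mathcal W^{L+1}(K)}\le C\,\|u_0\|_{\mathcal W^L(\mathbb R^d)} .
$$
*If $V$ is affine, the same holds with $\mathcal W^L(K)$ on the left.*

2. *Let $u_0=f$ be the function of Theorem 2.1, which does not depend on $V$ or $t$. If $\Psi_t$ is not affine, there are a closed ball $K$ and $c>0$ such that $u^0(t,\cdot)\notin\mathcal W^L(K)$ and*
$$
\|u^\nu(t,\cdot)\|_{\mathcal W^L(K)}\ge c\,\nu^{-\alpha/2}\qquad\text{for all small }\nu>0 .
$$
*If $V$ is not affine, this applies to all sufficiently small $t>0$.*

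*Proof.* Let $B^*=\sup_{s\le t}|B_s|$. Gronwall's inequality gives
$$
\sup_x\big|Y^\nu_t(x)-\Psi_t(x)\big|\le C\sqrt\nu\,B^* . \tag{3.1}
$$
The noise term drops out when the equation for $Y^\nu$ is differentiated in $x$. Hence all $x$-derivatives of $Y_t^\nu$ of positive order are bounded by deterministic constants which are independent of $\nu$.

By (F3), the components of $Y^\nu_t$ have $\mathcal W^1(K)$-norm at most $C(1+B^*)$. The first estimate follows from (F2) by taking expectations. If $V$ is affine, then $Y^\nu_t$ is affine in $x$ with coefficients bounded by $C(1+B^*)$, and (F2) applies with $k=0$.

For the second claim, note that $\Psi_t$ is a smooth diffeomorphism of $\mathbb R^d$. If it were projective on every ball, it would be a single projective map whose denominator has no zero in $\mathbb R^d$, and thus affine. So there is a closed ball $K$ on which it is not projective. Since $f$ is $1$-Lipschitz, (3.1) yields
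$$
\|u^\nu(t,\cdot)-f\circ\Psi_t\|_{L^\infty(K)}\le C\sqrt\nu ,
$$
and Theorem 2.1 gives both assertions. Finally, $D^2\Psi_t(x)=t\,D^2V(x)+O(t^2)$, so $\Psi_t$ is not affine for small $t>0$ if $V$ is not affine. ∎

### 3.2. Straightening the boundary

Classical boundary estimates begin with a diffeomorphism $\Psi$ which maps a piece of the boundary into a hyperplane. Projective maps and their inverses preserve hyperplanes. If the boundary piece is not flat, then neither $\Psi$ nor $\Psi^{-1}$ is projective on the adjacent part of the domain.

By Theorem 2.7, no such map of class $C^3$ preserves $\mathcal W^L$, in either direction and for any $L$. This remains true when the boundary is analytic and its curvature is arbitrarily small. Thus the obstacle identified in [EW20a] for Barron space is present at every depth, and it cannot be removed by assuming a smoother boundary.

## Appendix A. Proofs

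*Proof of Lemma 2.3.* Let $\Gamma=\Psi^{-1}$ on the connected open set $\Psi(U)$, and put
$$
q^x(v)=D\Gamma(x)^{-1}D^2\Gamma(x)[v,v].
$$

*Step 1. If $q^x(v)$ is a multiple of $v$ for all $x$ and $v$, then $\Psi$ is projective.* This is the smooth local form of the fundamental theorem of projective geometry. We include the classical computation.

The polynomial identities $v_jq^x_i(v)=v_iq^x_j(v)$ imply that $q^x(v)=2(\xi(x)\cdot v)\,v$ for a vector field $\xi$, which is $C^1$ because $\Gamma$ is $C^3$. By polarization,
$$
\partial_i\partial_j\Gamma=\xi_i\,\partial_j\Gamma+\xi_j\,\partial_i\Gamma . \tag{A.1}
$$
For $k\ne i$, we expand $\partial_k(\partial_i\partial_i\Gamma)=\partial_i(\partial_i\partial_k\Gamma)$ using (A.1) and compare the coefficients of the independent vectors $\partial_k\Gamma$ and $\partial_i\Gamma$. This gives
$$
\partial_i\xi_i=\xi_i^2,\qquad2\,\partial_k\xi_i-\partial_i\xi_k=\xi_i\xi_k .
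$$
Exchanging $i$ and $k$, we conclude that $\partial_k\xi_i=\xi_i\xi_k$ for all $i,k$.

Locally we can therefore write $\xi=-\nabla\log\ell$ with $\ell>0$. Then $D^2\ell=0$, and (A.1) gives $D^2(\ell\,\Gamma)=0$. So $\Gamma$ is locally the restriction of a projective transformation. Two such transformations which agree on an open set are equal, so by connectedness $\Gamma$ is the restriction of a single one. The same holds for $\Psi$ on $U$.

The numerator and denominator of a projective transformation have no common zero. Since $\Psi$ is bounded on $U$, its denominator has no zero in $K$, and we may take it to be positive. Thus $\Psi$ is projective.

*Step 2. Choice of the frame.* Since $\Psi$ is not projective, Step 1 provides $x$ and $v$ such that $v$ and $q^x(v)$ are linearly independent. By continuity, we may take $x\in\mathbb Q^d$.

Let $A$ be invertible with columns $a_1,\dots,a_d$, and let $\Theta(y)=\Gamma(x+Ay)$. Then
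$$
D\Theta(0)^{-1}\partial_j^2\Theta(0)=A^{-1}q^x(a_j).
$$
By Cramer's rule, the $i$-th component of this vector is $p_{ij}(A)/\det A$, where
$$
p_{ij}(A)=\det\big(a_1,\dots,a_{i-1},\,q^x(a_j),\,a_{i+1},\dots,a_d\big).
$$
For $j\ne i$, the polynomial $p_{ij}$ is not identically zero: take $a_j=v$, and let the columns other than the $i$-th and $j$-th complete $v,q^x(v)$ to a basis. Hence the polynomial $\det A\cdot\prod_{i\ne j}p_{ij}(A)$ is non-zero at some rational matrix $A$. For this matrix, $\Theta$ is bent. ∎
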